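# Can Sampled Votes Beat a Blind Guess?

Claude

*Autonomous unpublished manuscript*

## Abstract

A poll reveals $k$ out of $n$ ranked votes, chosen uniformly at random. Without looking at it, one can name the winner among $m$ alternatives with probability $1/m$. Can some randomized predictor do better in every election, and by how much?

For fixed $m$ and large $n$, we find two sharply different answers. Let $d=n-k\ge 2$. For rational positional scoring rules and the rules of Kemeny and Black, one vote suffices, and the best advantage over $1/m$ is $d^{-\Theta(1)}$. For instant runoff, Coombs, and plurality with runoff ($m\ge3$), and for Copeland, maximin, Schulze, and ranked pairs ($m\ge5$), the best advantage is exactly zero when $k\le c\log n$, and is $d^{-\Theta(\log d)}$ when $k\ge C\log n$. No rule defined by finitely many integer linear comparisons is harder, up to the constants.

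## 1 Introduction

A poll is taken in the hope of learning something about the result of an election. If the winner leads by a wide margin, a modest sample identifies her. If no margin is promised, the picture is bleak. Micha and Shah [2020] study the worst-case accuracy of predicting one positional scoring rule by running another on a uniform sample. They show that this accuracy is often zero. For example, if $m\ge4$ and $n-k$ is odd, Borda count on the sample can fail to find the Borda winner with certainty.

An accuracy of zero is worse than ignoring the sample, since a uniformly random guess is correct with probability at least $1/m$. Such results therefore describe particular predictors, and leave open what the sample itself reveals. This suggests a basic question: *how many votes must we see before some predictor beats the blind guess in every election?*

For Borda count, one vote is enough. Name each alternative with probability proportional to the points it receives in that vote. A unique Borda winner has an above-average score, so she is named with probability above $1/m$. One might expect every reasonable rule to admit a similar trick. We show that many do not.

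### Our Results

The *advantage* of a rule is the best worst-case probability of naming one of its winners, minus $1/m$. We optimize over all randomized predictors. Throughout, $m\ge3$ is fixed, $n$ is large, and $d=n-k\ge2$ votes are missing.

| Rules | Fewest votes giving a positive advantage | Advantage |
|---|---|---|
| Rational scoring rules, Kemeny, Black | $1$ | $d^{-\Theta(1)}$ for $k\ge1$ |
| Instant runoff, Coombs, plurality with runoff | $\Theta(\log n)$ | $d^{-\Theta(\log d)}$ for $k\ge C\log n$ |
| Copeland, maximin, Schulze, ranked pairs ($m\ge5$) | $\Theta(\log n)$ | $d^{-\Theta(\log d)}$ for $k\ge C\log n$ |

Thus, in a three-candidate instant runoff election, a poll of $c\log n$ voters can be exactly worthless. Even with 99% of the votes in hand, the worst-case advantage is smaller than every inverse polynomial in $n$.

In Section 3, we show that every *hyperplane rule*, meaning one defined by finitely many integer linear comparisons, has at least the advantage in the last two rows (Theorem 1). In Section 4, we give a combinatorial criterion for zero advantage (Theorem 2) and a way to carry it over to large samples (Theorem 3).

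In Section 5, we establish the table. For odd $n$, we also prove a dichotomy for all rules that depend only on the majority graph and under which every alternative can win uniquely (Theorem 6). Finally, we show that $\Theta(\log n)$ votes are necessary and sufficient to make the Condorcet winner the most likely prediction (Theorem 8).

### Related Work

Our sampling model is that of Micha and Shah [2020], who suggest Copeland's and Kemeny's rules for future study. Iceland, Kahng, and Saber [2024] examine how poorly instant runoff on a sample can predict the true winner, and compare other rules as predictors experimentally. Our impossibility results apply to every predictor. Dey and Bhattacharyya [2015] bound the sample complexity under a promised margin of victory, which we do not assume. Halpern, Hossain, and Tucker-Foltz [2024] construct indistinguishable profiles with different winners when each voter is asked about only a few alternatives. We see complete rankings and limit the number of voters.

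The logarithmic threshold has a counterpart in complexity theory. The least degree of a polynomial that sign-represents the AND of two majorities is $\Theta(\log n)$. The upper bound is due to Beigel, Reingold, and Spielman [1995], using a construction of Newman [1964]. The lower bound is due to Sherstov [2013], following Minsky and Papert [1969] and O'Donnell and Servedio [2010]. The polynomial half of our Theorem 1 is an application of that upper bound technique.

Our lower bound must rule out a weaker object than a sign representation, since the predictor never has to decide whether a given alternative wins. We use a direct argument about dominant monomials, related to lopsidedness [Purbhoo 2008] and to the degree-free estimates of Ergür, Paouris, and Rojas [2020]. The duality between degree and indistinguishability is standard [Bogdanov et al. 2016]. Our treatment of large samples adapts simulation-extrapolation [Cook and Stefanski 1994]. A statistical ancestor of zero advantage is the nonexistence of useful unbiased tests for certain multiparameter hypotheses [Lehmann 1952].

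## 2 Preliminaries

Let $A$ be a set of $m\ge3$ alternatives, $\mathcal L$ the set of rankings of $A$, and $M=m!$. A *profile* is a vector $x\in\mathbb Z_{\ge0}^{\mathcal L}$ counting the voters who hold each ranking. The *margin* $\mathrm{mg}_{ab}(x)$ is the number of voters who prefer $a$ to $b$, minus the number who prefer $b$ to $a$.

A *rule* $f$ maps each profile to a nonempty set of winners. Let $W_a$ be the set of $n$-voter profiles with $f(x)=\{a\}$. We use the following properties.

- $f$ is a *hyperplane rule* if $f(x)$ is determined by the signs, in $\{-,0,+\}$, of finitely many fixed integer linear forms in $x$ (cf. Xia and Conitzer 2008; Mossel, Procaccia, and Rácz 2013).
- $f$ is *majoritarian* if $f(x)$ is determined by the signs of the margins.
- $f$ is *cancellative* if adding one copy of every ranking never changes $f(x)$.

See Brandt et al. [2016] for the named rules. Instant runoff repeatedly eliminates the alternative with the fewest first places. Coombs repeatedly eliminates the one with the most last places, until one remains. Ties in these rules, in plurality with runoff, and in ranked pairs may be resolved by a fixed order or by returning all possible winners. Every rule in the table is a cancellative hyperplane rule.

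Let $Z$ be the profile of $k$ voters sampled uniformly without replacement. A *predictor* $g$, which may depend on $f$, $n$, and $k$, maps $Z$ to a distribution over $A$. On profile $x$, it names $a$ with probability

$$P_a(x)=\sum_z g_a(z)\prod_{\tau\in\mathcal L}\binom{x_\tau}{z_\tau}\Big/\binom nk .$$

This is a polynomial in $x$ of degree at most $k$. Define

$$\mathrm{adv}_{n,k}(f)=\max_g\ \min_x \sum_{a\in f(x)}P_a(x)-\frac1m .$$

The advantage lies in $[0,1-1/m]$. It is nondecreasing in $k$, because a predictor can discard votes at random.

Logarithms are in base 2. Positive constants $c,C$ and asymptotic notation may depend on $m$ and $f$. All theorems concern sufficiently large $n$ and $d=n-k\ge2$.

**Definition 1.** A rule is *easy from $k_0$* if $d^{-C}\le\mathrm{adv}_{n,k}\le d^{-c}$ whenever $k\ge k_0$. It is *hard* if $\mathrm{adv}_{n,k}=0$ whenever $k\le c\log n$, and $d^{-C\log d}\le\mathrm{adv}_{n,k}\le d^{-c\log d}$ whenever $k\ge C\log n$.

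In proving these bounds we may assume that $d$ exceeds a large constant. For smaller $d$, the lower bounds follow from monotonicity and the upper bounds from $\mathrm{adv}\le1-1/m$, after adjusting $c$ and $C$.

## 3 Beating the Blind Guess

We begin with a general way to build predictors. An $\mathbb R^A$-valued function is *zero-sum* if its coordinates always add up to zero.

**Lemma 1.** *Let $h$ be a zero-sum function of the sample with all $|h_a|\le H$. Suppose that $\mathbb E[h_a(Z)]\ge\beta$ for all $a$ and $x\in W_a$, where $0<\beta\le H$. Then $\mathrm{adv}_{n,k}\ge\beta/(4mH)$.*

*Proof.* Use $g_a=1/m+h_a/(4mH)$. This gives the bound on profiles with one winner. With two or more winners, the success probability is at least $3/(2m)$. □

Call a zero-sum function $\Phi:\mathbb R^{\mathcal L}\to\mathbb R^A$ a *$\beta$-certificate* if $\Phi_a\ge\beta>0$ on $W_a$ for every $a$. We can estimate a certificate from the sample if it is a polynomial of low degree, or if it is smooth.

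**Lemma 2.** *Suppose that each coordinate of a $\beta$-certificate is a polynomial of degree at most $\kappa\le k$, whose coefficients have absolute sum at most $\Lambda$, where $\Lambda\ge\beta$. Then $\mathrm{adv}_{n,k}\ge\beta/(4m\Lambda n^\kappa)$.*

*Proof.* The monomial $x_{\tau_1}\cdots x_{\tau_j}$ is $n^j$ times the probability that $j$ independent uniform voters hold the rankings $\tau_1,\dots,\tau_j$. We can simulate such voters from $Z$: draw $j$ independent indices from $[n]$, and assign distinct random members of the sample to the distinct indices. So each monomial of degree at most $\kappa$ has an unbiased estimator with values in $[0,n^\kappa]$. Average over the simulation's randomness, extend linearly, and apply Lemma 1. □

**Lemma 3.** *Suppose that a $\beta$-certificate extends holomorphically to a neighborhood of the tube $\{x\in\mathbb C^{\mathcal L}:\|\mathrm{Im}\,x\|_1\le d^2\}$, and that all $|\Phi_a|\le\Lambda$ on the tube, where $\Lambda\ge\beta$. Let $J=\lceil\log(2\Lambda/\beta)\rceil$. If $2J\le d\le\sqrt n$, then $\mathrm{adv}_{n,k}\ge(\beta/\Lambda)^2/(32m)$.*

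*Proof.* Let $X_1,\dots,X_J$ be the profiles of uniformly random disjoint sets of $d$ voters, and put

$$\Delta=\sum_{I\subseteq[J]}(-1)^{|I|}\,\Phi\Big(x-\sum_{i\in I}X_i\Big).$$

Up to sign, $\Delta_a$ is an average of the mixed derivative of $\Phi_a$ in the directions $X_1,\dots,X_J$. At a real point $y$, the function $\Phi_a(y+\sum_i w_iX_i)$ is bounded by $\Lambda$ on the polydisc $|w_i|\le d/J$. Cauchy's estimate gives $|\Delta_a|\le\Lambda(J/d)^J\le\beta/2$.

A term with $|I|=j\ge1$ evaluates $\Phi$ on a uniform sample of size $n-jd\le k$. Let $Z_j$ be a uniform subsample of $Z$ of that size, and set

$$h(Z)=\sum_{j=1}^J(-1)^{j-1}\binom Jj\,\mathbb E[\Phi(Z_j)\mid Z].$$

Then $h$ is zero-sum, $\mathbb E[h]=\Phi(x)-\mathbb E[\Delta]$, and $|h_a|\le2^J\Lambda\le4\Lambda^2/\beta$. Apply Lemma 1 with $\beta/2$. □

We will use Lemma 2 when $d>\sqrt n$, so that $\log n<2\log d$, and Lemma 3 otherwise.

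**Theorem 1.** *For every hyperplane rule, there is a constant $C$ such that $\mathrm{adv}_{n,k}\ge d^{-C\log d}$ whenever $k\ge C\log n$.*

*Proof.* Replace each defining form $\lambda$ by the two affine forms $2\lambda\pm1$. We obtain $\ell_1,\dots,\ell_p$, which take odd values on profiles and whose signs determine $f$. For $\varepsilon\in\{\pm1\}^p$, let $F(\varepsilon)$ be the unique winner for this sign pattern if there is one, and an arbitrary alternative otherwise.

Suppose that $\varphi\ge0$ satisfies

$$\varphi(t)\ge\gamma\quad\text{and}\quad\varphi(-t)\le\varphi(t)/7 \tag{1}$$

for every value $t\ge1$ taken by some $|\ell_j|$ on an $n$-voter profile. Define the zero-sum function

$$\Phi_a(x)=\sum_{\varepsilon}\Big(\mathbf 1[F(\varepsilon)=a]-\frac1m\Big)\prod_{j=1}^p\varphi(\varepsilon_j\ell_j(x))^p .$$

The product for the true sign pattern has some value $w\ge\gamma^{p^2}$. The other products add up to at most $(2/7)^pw<w/3$. Hence, on $W_a$,

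$$\Phi_a\ge\gamma^{p^2}/2\quad\text{and}\quad\Phi_a>\Phi_b\ \text{ for all }b\ne a. \tag{2}$$

To construct $\varphi$, let $N_K(t)=\prod_{i=0}^K(t+2^i)^2$. For $t\ge0$, no factor increases when $t$ is replaced by $-t$. If $2^i\le t\le2^{i+1}$, the $i$th factor shrinks by a factor of at least 9.

**Case 1: $d>\sqrt n$.** Take $K=O(\log n)$ with $2^K\ge|\ell_j(x)|$ for all $j$ and all $n$-voter profiles. Then $\varphi=N_K$ satisfies (1) with $\gamma=1$. The certificate has degree $O(\log n)$ and coefficient sum $n^{O(\log n)}$, so Lemma 2 applies.

**Case 2: $d\le\sqrt n$.** Take $T=2^K=O(d^2)$, with $K\ge0$, such that $|\mathrm{Im}\,\ell_j|\le T$ on the tube. Let

$$\varphi(t)=\frac{N_K(t)}{(t^2+4T^2)^{K+1}\,(1+e^{-t/T})}.$$

For $t\ge1$, we have $\varphi(-t)/\varphi(t)=e^{-t/T}N_K(-t)/N_K(t)$. This is at most $1/9$ if $t\le2T$, and at most $e^{-2}$ otherwise. Also, $(t+2^i)^2\ge(t^2+4T^2)/(4T^2)$. So (1) holds with $\gamma=\frac12(4T^2)^{-K-1}$.

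Now let $t$ be complex, with real part $u$ and $|\mathrm{Im}\,t|\le T$. Then

$$|t^2+4T^2|\ge u^2+T^2,\qquad|t+2^i|^2\le3(u^2+T^2),\qquad|1+e^{-t/T}|\ge1 .$$

Thus $\varphi$ is holomorphic near this strip, and $|\varphi|\le3^{K+1}$ on it. Lemma 3 applies with $\Lambda/\beta=d^{O(\log d)}$ and $J=O(\log^2d)$. □

## 4 Limits of All Predictors

### Small Samples

We look at nearly tied profiles that are perturbed at several widely separated scales. Let $u_n$ be a fixed $n$-voter profile in which every ranking appears $\lfloor n/M\rfloor$ or $\lceil n/M\rceil$ times.

**Definition 2.** A *probe* for $f$ consists of vectors $v_1,\dots,v_D\in\mathbb Z^{\mathcal L}$ with coordinate sum zero, a constant $B$, and sets $E_a\subseteq\{\pm1\}^D$ for $a\in A$, with the following property for every $n$. Call $t\in\mathbb Z^D$ *admissible* if $|t_D|\ge B$, $|t_i|\ge B|t_{i+1}|$ for $i<D$, and

$$x(t)=u_n+\sum_it_iv_i\ge0 .$$

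Then $x(t)\in W_a$ whenever $t$ is admissible and $\mathrm{sgn}(t)\in E_a$.

For $I\subseteq[D]$, write $\chi_I(\varepsilon)=\prod_{i\in I}\varepsilon_i$. We say that $I$ *separates* $E_a$ and $E_b$ if one of $\pm\chi_I$ equals $1$ throughout $E_a$ and $-1$ throughout $E_b$. An empty set is separated from every set, by $I=\emptyset$.

We will repeatedly use one observation. If $E_a$ contains two vectors that differ only in coordinate $i$, and $\chi_I$ is constant on $E_a$, then $i\notin I$.

**Theorem 2.** *If $f$ has a probe in which no two of the sets $E_a$ are separated, then $\mathrm{adv}_{n,k}(f)=0$ for all $k\le c\log n$.*

The proof rests on the fact that polynomials of logarithmic degree look like single monomials at some scale.

**Lemma 4.** *Fix $v_1,\dots,v_D$, a constant $B$, an integer $q$, and $\eta\in(0,1)$. There is $c>0$ such that the following holds for large $n$. For any nonzero real polynomials $Q_1,\dots,Q_q$ in $D$ variables of degree at most $c\log n$, there are a positive vector $t$, nonzero reals $y_l$, and sets $I_l\subseteq[D]$ such that, for every $\varepsilon\in\{\pm1\}^D$, the vector $\varepsilon t=(\varepsilon_it_i)_i$ is admissible and*

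$$|Q_l(\varepsilon t)-y_l\chi_{I_l}(\varepsilon)|\le\eta|y_l|\qquad\text{for all } l.$$

*Proof.* Let $L=\lfloor(\log n)/(4D)\rfloor$. Choose each $\alpha_i$ independently and uniformly among the $L$ integers in $[(2(D-i)+1)L,\,(2(D-i)+2)L)$, and put $t_i=2^{\alpha_i}$. Then $t_1\le\sqrt n$, $t_D\ge2^L$, and $t_i\ge2^Lt_{i+1}$. So every $\varepsilon t$ is admissible for large $n$.

Fix an integer $R$ with $\sum_{h\ge1}(2h+1)^D2^{-Rh}\le\eta$. For a polynomial $Q=\sum_jb_jt^j$ of degree at most $k$, with $j$ ranging over exponent vectors, define

$$U(\alpha)=\max_{j:\,b_j\ne0}\big(\log|b_j|+\langle j,\alpha\rangle\big).$$

On a line parallel to a coordinate axis, $U$ is convex and piecewise affine, with slopes in $\{0,\dots,k\}$. It therefore has at most $k$ breakpoints on that line. Consequently, $U$ fails to be affine on the segment $[\alpha-Re_i,\alpha+Re_i]$ with probability at most $k(2R+1)/L$. For small enough $c$, a union bound gives an $\alpha$ at which no such failure occurs, for any of the $q$ polynomials and $D$ directions.

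Consider one of the polynomials, and let $j^*$ attain the maximum at $\alpha$. On each segment, the difference between $U$ and the affine function of $j^*$ is nonnegative, affine, and zero at the midpoint. So it vanishes at both endpoints. Comparing any $j$ with $j^*$ at these $2D$ endpoints gives

$$|b_j|t^j\le2^{-R\|j-j^*\|_\infty}\,|b_{j^*}|t^{j^*}.$$

At most $(2h+1)^D$ exponent vectors are at distance $h$ from $j^*$. Hence the other terms have absolute sum at most $\eta|b_{j^*}|t^{j^*}$. Take $y=b_{j^*}t^{j^*}$ and $I=\{i:j^*_i\text{ is odd}\}$. □

*Proof of Theorem 2.* Suppose that a predictor has positive advantage, and let $Q_a(t)=P_a(x(t))-1/m$. These polynomials have degree at most $k$ and sum to zero at admissible points. Moreover, $Q_a(t)>0$ when $t$ is admissible and $\mathrm{sgn}(t)\in E_a$. Each $E_a$ is nonempty, so each $Q_a$ is nonzero.

Apply Lemma 4 with $\eta=1/(2m)$, and choose $a$ maximizing $|y_a|$. Multiply $\sum_bQ_b(\varepsilon t)=0$ by $\chi_{I_a}(\varepsilon)$ and average over $\varepsilon$. Distinct parities are orthogonal, so

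$$\Big|\sum_{b:\,I_b=I_a}y_b\Big|\le|y_a|/2 .$$

Some $b$ therefore has $I_b=I_a$ and $y_ay_b<0$. Now $y_a\chi_{I_a}>0$ on $E_a$ and $y_b\chi_{I_a}>0$ on $E_b$. Thus $I_a$ separates these sets, a contradiction. □

### Large Samples

Next, we hide a small hard election inside a large tied one. The sampling noise of the tied voters conceals almost all of the remaining votes.

**Theorem 3.** *Let $f$ be cancellative.*

1. *If, for all large $r$, every alternative is the unique winner of some $r$-voter profile, then $\mathrm{adv}_{n,k}\le d^{-c}$.*
2. *If there is $c_0>0$ such that $\mathrm{adv}_{r,j}=0$ for all large $r$ and all $j\le c_0\log r$, then $\mathrm{adv}_{n,k}\le d^{-c\log d}$.*

*Proof.* By monotonicity we may assume $k\ge n/2$, since raising $k$ to $\lceil n/2\rceil$ at most halves $d$. Choose $r\equiv n\pmod M$ with $d^{1/4}-M<r\le d^{1/4}$. Let $j=0$ in part 1, and $j=\lfloor c_0\log r\rfloor$ in part 2.

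**Indistinguishable elections.** We claim that there are distributions $\mu_a$ on $r$-voter profiles with unique winner $a$, such that a uniform sample of $j$ votes has the same law for all $a$. In part 1, this is immediate.

In part 2, Lemma 1 shows that no zero-sum $h$ has $\mathbb E_x[h_a]>0$ for all $a$ and all such profiles $x$. Gordan's theorem states that if finitely many linear functionals cannot be made simultaneously positive, then a nontrivial nonnegative combination of them vanishes. So there are weights $\lambda_x\ge0$, not all zero, with

$$\sum_a\ \sum_{x:\,f(x)=\{a\}}\lambda_x\,\mathbb E_x[h_a]=0$$

for every zero-sum $h$. Take $h=e_a-e_b$ on one sample and zero elsewhere. This shows that the weighted sample measures are the same for all alternatives. Normalizing proves the claim.

Choose $a$ uniformly. Draw $r$ *active* votes $w_1,\dots,w_r$ from $\mu_a$, in random order, and add $(n-r)/M$ *background* voters of each ranking. The unique winner is $a$. We bound the probability that a predictor names her.

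**Noise from the background.** Fix a ranking $\rho$. For each active voter $i$ and ranking $\tau\ne\rho$, reserve a group of $\lfloor(n-r)/(M^2r)\rfloor$ pairs of background voters. Each pair contains a $\rho$-voter and a $\tau$-voter, and all pairs are disjoint. Call a pair *split* if exactly one of its members is sampled.

With probability at least $1-e^{-\sqrt d}$, every group contains at least $\nu=d/(4M^2r)$ split pairs. To see this, first omit each voter independently with probability $d/n\le1/2$. Each pair is then split with probability at least $d/n$, so a group has at least $2\nu$ split pairs in expectation. By the Chernoff bound, it has fewer than $\nu$ with probability at most $e^{-\nu/4}$. Exactly $d$ voters are omitted with probability $\Omega(d^{-1/2})$, since $d$ is a mode and the variance is at most $d$. Condition on that event, take a union bound over the at most $rM$ groups, and use $\nu=\Omega(d^{3/4})$.

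Now tell the predictor which pairs are split, and which voters outside the split pairs are sampled. This information is independent of $(a,w)$. Given it, the sampled members of the split pairs are chosen by independent fair coins. Assume that every group has at least $\nu$ split pairs.

For each $i$, also reveal the profile $Y_i$ of the sampled voters among $i$ and her split pairs. The revealed data determine the sample. Given $w$, the $Y_i$ are independent, and the law of $Y_i$ depends only on $w_i$.

**Few active votes are exposed.** If $i$ is sampled, changing $w_i$ from $\rho$ to $\tau$ has the same effect on $Y_i$ as adding one to the number of $\tau$-voters chosen from her split pairs. That number is a fair binomial with at least $\nu$ trials. Its total variation distance from its shift is its largest atom, which is at most $\nu^{-1/2}$. If $i$ is not sampled, $w_i$ has no effect.

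It follows that the pointwise minimum of the $M$ possible laws of $Y_i$ has mass at least $1-\theta$, where $\theta=M\nu^{-1/2}$. We can therefore generate $Y_i$ by tossing an independent coin and inspecting $w_i$ only with probability $\theta$. If at most $j$ votes are inspected, everything revealed is independent of $a$. More than $j$ are inspected with probability at most $(r\theta)^{j+1}$, and $r\theta=O(d^{-1/8})$. For large $d$, we conclude that

$$\mathrm{adv}_{n,k}\le d^{-(j+1)/9}+e^{-\sqrt d}.$$

Both parts follow. □

Theorems 1–3 combine as follows.

**Corollary 1.** *A cancellative hyperplane rule is hard if it has a probe in which no two sets are separated.*

## 5 Predicting Common Rules

### Rules for Which One Vote Suffices

**Theorem 4.** *Every positional scoring rule with a rational, nonconstant scoring vector is easy from $k_0=1$. So are the rules of Kemeny and Black.*

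*Proof.* We first find integer linear forms $s_a$ with $\sum_as_a=0$ and $s_a\ge1$ on $W_a$. For a scoring rule, scale the scores to integers, and let $s_a$ be $m$ times the score of $a$, minus the total score.

For the other two rules, let $s_a=\sum_{b\ne a}\mathrm{mg}_{ab}$. This is positive for a Condorcet winner and for a unique Borda winner, which covers Black's rule. If $a$ tops a Kemeny ranking and $s_a\le0$, then moving $a$ to the bottom gives another Kemeny ranking. In that case $a$ is not the unique winner.

Lemma 2 with $\Phi=s$ gives advantage $\Omega(1/n)$, which settles the lower bound for $d>\sqrt n$. For $d\le\sqrt n$, choose $1\le T=O(d^2)$ with $|\mathrm{Im}\,s_a|\le T$ on the tube, and let

$$\Phi_a=\frac1m-\frac{e^{-s_a/T}}{\sum_be^{-s_b/T}} .$$

At real points the denominator is at least $m$, by the AM–GM inequality. So $\Phi_a\ge(1-e^{-1/T})/m\ge1/(2mT)$ on $W_a$. On the tube, the real part of the denominator is at least $\cos(1)\sum_b|e^{-s_b/T}|$, so $|\Phi_a|\le3$. Lemma 3 gives advantage $d^{-O(1)}$.

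The upper bound is part 1 of Theorem 3. Under each of these rules, $a$ wins uniquely if everyone ranks her first and each rival is ranked last by someone. □

### Runoff Rules

**Theorem 5.** *For $m\ge3$, instant runoff, Coombs, and plurality with runoff are hard.*

*Proof.* For $S\subseteq A$ with $|S|\ge2$, *contest $S$* is the plurality election restricted to $S$. The contests can be adjusted independently [Saari 1989]; we give a direct argument.

For $\{a,b\}\subseteq T\subseteq A$, take a ranking that begins with $A\setminus T$, followed by $a$ and then $b$. Let $w_T$ add one copy of this ranking and remove one copy of the ranking with $a$ and $b$ swapped. Then $w_T$ moves one vote from $b$ to $a$ in each contest $S'$ with $\{a,b\}\subseteq S'\subseteq T$, and changes no other contest. By inclusion–exclusion,

$$\sum_{\{a,b\}\subseteq T\subseteq S}(-1)^{|S\setminus T|}w_T$$

makes this move in contest $S$ only. Sum over $b\in S\setminus\{a\}$ to obtain $v_{S,a}$. It raises $a$ by $|S|$ votes relative to every rival in contest $S$, and affects no other comparison.

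Use all the vectors $v_{S,a}$, in any order, as a probe. Scores in $u_n$ differ by at most $M$. So for large $B$, the strict order of the scores in contest $S$ is the order of the numbers $t_{S,a}$, which is determined by their signs. Let $E_a$ consist of all sign vectors under which $a$ wins.

In each contest, we can make any member last by giving only that member a minus sign. We can put any two members on top by giving only them plus signs.

For instant runoff, fix $a$ and a contest $S\ne A$. Some elimination order leaves $a$ as the winner without ever reaching $S$. Indeed, if $a\notin S$ any order ending with $a$ works, and otherwise we begin by eliminating another member of $S$. Along this order, the signs of contest $S$ can be changed freely. A parity that is constant on $E_a$ therefore involves only the signs of contest $A$.

Given $a\ne b$, set those signs to eliminate a third alternative. The remaining signs can make either $a$ or $b$ win. So no parity separates $E_a$ and $E_b$.

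For Coombs, apply the same argument to reversed rankings, which turns first places into last places.

For plurality with runoff, $a$ can again win without using any given contest $S\ne A$, because she has at least two possible runoff opponents. Signs in contest $A$ that put $a$ and $b$ on top allow either of them to win. So again no two sets are separated. Corollary 1 completes the proof. □

### Majoritarian Rules

For a pair $ab$, let $v_{ab}$ add a ranking with $a$ immediately above $b$, and remove the ranking with the two swapped. It increases $\mathrm{mg}_{ab}$ by 2 and leaves the other pairs unchanged (cf. McGarvey 1953).

Take one such vector for each unordered pair. Margins in $u_n$ are at most $M$ in absolute value, so for large $B$, the vector $\mathrm{sgn}(t)$ is the majority tournament of $x(t)$. For a majoritarian rule, this gives the *tournament probe*, where $E_a$ is the set of tournaments with unique winner $a$.

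**Theorem 6.** *Let $f$ be majoritarian, with every $E_a$ in the tournament probe nonempty. If no two of these sets are separated, then $f$ is hard. If some $I$ separates two of them, then, for odd $n$, $f$ is easy from $k_0=|I|\le\binom m2$.*

*Proof.* Majoritarian rules are cancellative hyperplane rules, so the first claim is Corollary 1. In the second claim, the upper bound is part 1 of Theorem 3, since the probe realizes every tournament for all large electorates.

For the lower bound, suppose that $\chi_I=1$ on $E_a$ and $\chi_I=-1$ on $E_b$. As $n$ is odd, all margins are nonzero. If $d>\sqrt n$, put $G=\prod_{e\in I}\mathrm{mg}_e$ and $\gamma=1$. Otherwise, choose $1\le T=O(d^2)$ with $|\mathrm{Im}\,\mathrm{mg}_e|\le T$ on the tube, and put

$$G=\prod_{e\in I}\tanh(\mathrm{mg}_e/T),\qquad\gamma=(2T)^{-|I|}.$$

This $G$ is holomorphic near the tube and bounded by $2^{|I|}$ on it.

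In both cases, $G\ge\gamma$ on $W_a$ and $G\le-\gamma$ on $W_b$. Set $\Phi_a=G-\gamma/2$ and $\Phi_b=-G-\gamma/2$, and set every other coordinate to $\gamma/(m-2)$. This is a $(\gamma/m)$-certificate. Lemma 2 or Lemma 3 gives advantage $d^{-O(1)}$. □

**Corollary 2.** *Let $f$ be majoritarian, neutral, and Condorcet-consistent. If some tournament has a unique winner who is not a Condorcet winner, then $f$ is hard. Otherwise, for odd $n$, it is easy from $k_0=1$. In particular, Copeland is hard for $m\ge5$.*

*Proof.* The set $E_a$ contains every tournament in which $a$ beats everyone. So a parity that is constant on $E_a$ involves only pairs containing $a$. The only possible separator of $E_a$ and $E_b$ is therefore the single pair $ab$. It separates them exactly when $a$ beats $b$ throughout $E_a$ and $b$ beats $a$ throughout $E_b$. By neutrality, this holds for all pairs or for none, and Theorem 6 applies.

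For Copeland, let $a$ beat three alternatives that form a cycle. Let these three beat a fifth alternative, who beats $a$. All five beat any remaining alternatives. Then $a$ is the unique Copeland winner, although she loses one comparison. □

### Rules That Compare Margins

**Theorem 7.** *For $m\ge5$, maximin, Schulze, and ranked pairs are hard.*

*Proof.* Call a majority edge *strong* if its margin exceeds a given positive threshold. Suppose that the strong edges form an acyclic graph in which $a$ reaches every alternative. Then $a$ is the unique winner under all three rules:

- Under maximin, $a$ is the only alternative with no strong incoming edge.
- Under Schulze, $a$ has a strong path to every rival, and no rival has a strong path to $a$.
- Ranked pairs locks all strong edges before considering any other edge.

Identify $A$ with $\mathbb Z_m$, and let $\Gamma$ have the edges $i\to i+1$ and $i\to i+2$. As $m\ge5$, these lie on distinct pairs. Every vertex has two incoming edges. Deleting any vertex leaves a strongly connected graph, because the cycle $0\to1\to\cdots\to0$ can skip that vertex. The reverse of $\Gamma$ has the same properties.

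The probe consists of $v_0=\sum_{e\in\Gamma}v_e$, at the largest scale, followed by the vectors $v_e$ for $e\in\Gamma$. Up to an error of $M$, the margin on $e$ is $2(t_0+t_e)$, and all other margins are zero. Use the threshold $2|t_0|$, and take $B$ large.

The sign of $t_0$ decides whether the majority graph contains $\Gamma$ or its reverse. Edge $e$ is strong exactly when $t_e$ and $t_0$ have the same sign, and no other pair is strong. Let $E_a$ consist of the sign vectors for which the strong edges are acyclic and $a$ reaches everyone along them.

Fix $a$ and an edge $e$. Choose the sign of $t_0$ so that $e$ points to a vertex $z\ne a$. Take a spanning tree of the oriented graph without $z$, directed away from $a$, and attach $z$ by its incoming edge other than $e$. Make exactly these edges strong. The resulting sign vector lies in $E_a$. It stays in $E_a$ when we also make $e$ strong, because $z$ has no strong outgoing edge.

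Hence a parity that is constant on $E_a$ involves none of the coordinates $e$. Both signs of $t_0$ occur in $E_a$, so the parity is trivial. Since all the sets $E_a$ are nonempty, no two are separated, and Corollary 1 applies. □

### Making the Condorcet Winner the Most Likely Prediction

With $k=1$, the probabilities $P_a$ are additive scores. A classical observation going back to Condorcet is that no scoring rule always selects the Condorcet winner (see Fishburn 1974). This obstruction persists up to logarithmic sample size, and no further.

**Theorem 8.** *For $m\ge3$, the least $k$ for which some predictor names the Condorcet winner strictly more often than every rival, on every $n$-voter profile that has one, is $\Theta(\log n)$.*

*Proof.* Consider the hyperplane rule that returns the Condorcet winner if there is one, and $A$ otherwise. For the upper bound, apply Lemma 2 to the polynomial certificate from Case 1 of Theorem 1, which exists for every $n$. The resulting predictor has $P_a=1/m+\Phi_a/(4mH)$, and (2) gives the claim.

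For the lower bound, suppose that such a predictor exists with $k\le c\log n$. In the tournament probe of this rule, the polynomial $P_a(x(t))-P_b(x(t))$ is positive at admissible points with signs in $E_a$, and negative at those with signs in $E_b$. Apply Lemma 4, with $\eta=1/2$, to all these differences at once.

At the resulting points $\varepsilon t$, the sign of $P_a-P_b$ is a signed parity separating $E_a$ and $E_b$. As in Corollary 2, it must be the majority comparison of $a$ and $b$. Choose $\varepsilon$ to contain a majority cycle on $a_1,a_2,a_3$. Then $P_{a_1}>P_{a_2}>P_{a_3}>P_{a_1}$, a contradiction. □

## 6 Discussion

Once every predictor is allowed, the worst-case value of a poll separates voting rules in an unfamiliar way. Kemeny's rule is computationally difficult, yet a single vote carries information about its winner. Copeland's rule is computationally simple, yet with five alternatives no bounded number of votes is guaranteed to carry any.

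Our results are asymptotic in $n$ for fixed $m$. We have not optimized the constants, and the hard profiles are close to ties, so the bounds say little about elections with comfortable margins. The dependence of the threshold on $m$ remains open, most notably for instant runoff. Theorem 7 also does not cover $m<5$. Finally, we do not know whether the dichotomy of Theorem 6 extends to all hyperplane rules, or whether some natural rule needs an unbounded but sublogarithmic number of votes.
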